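# When more expertise hurts the crowd: An impossibility theorem for finite-order meta-prediction algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-question forecasting algorithms are meant to outperform the best member of a crowd and to make good use of its experts. We show that these aims conflict when Bayesian forecasters with a common prior may hold arbitrarily correlated information. Call an algorithm *expertise monotone* if its expected score never falls when a forecaster becomes better informed. Consider any such algorithm that uses finitely many orders of belief, however rich the reports and however nonlinear the rule, and any score that is bounded above. We prove that, in environments with full support, its expected score is a sum of separate terms, one for each forecaster. In particular, an algorithm that is monotone for accuracy is never more accurate than the best single forecaster in any of these environments. We then allow infinitely many orders and characterize the linear rules in the crowd's average reports whose expected output always moves toward the truth as expertise grows, at every crowd size. They are exactly the mixtures of one family of rules, in which the Surprisingly Confident statistic is computed from meta-predictions of the algorithm's own output.

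*Key words:* expertise, meta-predictions, wisdom of crowds, Blackwell order, higher-order beliefs

## 1. Introduction

A decision-maker who consults a crowd expects the crowd to do better than its best member. She also expects that replacing a novice with an expert will not make the answer worse. A Bayesian who sees every signal and knows their joint distribution can have both. In a single-question problem, the decision-maker has only the forecasters' reports.

The leading approach to such problems is to collect meta-predictions, which are predictions of what others will report. The Surprisingly Popular (SP) algorithm of Prelec et al. (2017) compares the vote share with the predicted vote share. Palley and Soll (2019) use meta-predictions to discount shared information. Wilkening, Martinie, and Howe (WMH, 2022) ask how such algorithms treat expertise. They define an expert as someone whose signal can be garbled into a novice's. Their Surprisingly Confident (SC) algorithm compares the average probability forecast with the average prediction of that average. With conditionally independent signals, they show that an expert's expected contribution to SC is at least that of a novice, and that SP lacks this property.

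That result compares two members of the same crowd. It leaves open whether the *crowd* does better when its members know more. We ask which algorithms can guarantee this when information may be shared or otherwise correlated, and we call them expertise monotone.

Our first result is an impossibility theorem. It covers every algorithm whose inputs are beliefs of some finite order, with no requirement of linearity, continuity or anonymity. If such an algorithm is expertise monotone, its expected score is additive across forecasters in all environments with full support. It therefore gains nothing from the independence of their signals. When the score is accuracy, it cannot beat the best forecaster. Equivalently, *a finite-order algorithm that beats its best member in even one full-support environment can be made less accurate, in some environment, by giving one forecaster more information.* No redesign of SP or SC, and no finite number of further rounds of meta-prediction, avoids this.

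Our second result describes what becomes possible without a bound on the order. We consider all linear rules in the average forecast, the average meta-prediction, the average prediction of that average, and so on. We require that, at every crowd size, more expertise move the expected output toward the truth in both states. The rules that pass are exactly the mixtures of a one-parameter family of *self-referential* SC algorithms and their two limiting cases. A self-referential algorithm asks each forecaster for two numbers: her forecast, and her prediction of the algorithm's final output.

Earlier limits on finite-order aggregation concern identification or worst-case error. Chen et al. (2021) show that, with finitely many agents, finite-order beliefs need not identify the full-information posterior. Kong (2024) and Frongillo et al. (2025) bound the error attainable from iterated expectations. De Oliveira et al. (2021) and Arieli et al. (2025) show that following a single source is optimal for binary decisions against the *worst* correlation. These results leave room for an algorithm that is never harmed by expertise and beats its best member in favourable environments. Our theorem removes that room. Whitmeyer (2023) studies the same monotonicity requirement for the updating rule of one agent.

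We borrow several tools. The link between garblings and common-interest games appears in Lehrer et al. (2010). The use of the Blackwell supremum in Corollary 1 follows de Oliveira et al. (2021). The treatment of iterated expectations as powers of an operator follows Samet (1998) and Golub and Morris (2020). Our self-referential outputs are equilibria of quadratic games of the kind studied by Radner (1962) and Morris and Shin (2002), and Lichtendahl et al. (2013) show that an incentive to differ from others can improve a crowd forecast. Our contribution on this side is the converse, that no other linear rule is monotone. It rests on Löwner's (1934) theorem on monotone matrix functions.

Section 2 presents the results and Section 3 concludes. All proofs are in the Appendix.

## 2. Theory

There are $N\ge 2$ forecasters and an outcome $o\in\{0,1\}$, where 1 means true. An **environment** consists of finite signal sets $S_1,\dots,S_N$ and a distribution $\mu$ of $(o,s_1,\dots,s_N)$. It is common knowledge among the forecasters and unknown to the algorithm. Signals of probability zero are ignored. The environment has **full support** if every combination of outcome and signals has positive probability. Conditionally independent environments have full support whenever no signal is conclusive.

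Forecaster $i$ observes $s_i$. We write $\mathbb E_i$ for her conditional expectation, $P_i=\mathbb E_i o$ for her forecast, and $\pi=\mathbb E o$ for the prior. A bar denotes an average over forecasters.

DEFINITION 1. A **garbling** is a list $Z=(Z_1,\dots,Z_N)$ of stochastic matrices. It turns $\mu$ into the environment
$$(\mu Z)(o,t)=\sum_s\mu(o,s)\prod_i Z_i(s_i,t_i).$$

This is the relation between experts and novices in WMH, applied forecaster by forecaster. Everyone is at least as expert in $\mu$ as in $\mu Z$.

### 2.1. Single-question algorithms

Define beliefs recursively. Let $b_i^0$ be a constant. For $r\ge1$, the **order-$r$ belief** $b_i^r(s_i)$ consists of $b_i^{r-1}(s_i)$ together with the conditional distribution, given $s_i$, of
$$(o,b^{r-1}_{-i}):=\big(o,(b_j^{r-1}(s_j))_{j\ne i}\big).$$
Thus $b_i^1$ is the forecast, and $b_i^2$ determines every meta-prediction about other people's votes or forecasts.

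An **algorithm of order $k\ge1$** is any function $T$ of the profile $b^k=(b_1^k,\dots,b_N^k)$. Majority voting has order 1, while SP and SC have order 2. A real-valued **score** $v(o,y)$ evaluates the output $y$, and the expected score is
$$\Phi(\mu)=\mathbb E_\mu\, v\big(o,T(b^k)\big).$$
The main example is **accuracy**. Here $y\in[0,1]$ is the probability with which the algorithm answers true, and $v(o,y)=oy+(1-o)(1-y)$. Another example is the Brier score $-(o-y)^2$.

DEFINITION 2. An algorithm is **expertise monotone** for a score if $\Phi(\mu)\ge\Phi(\mu Z)$ for every environment $\mu$ and garbling $Z$.

EXAMPLE 1. SC answers true when $\bar P>\bar M$, where $M_i=\mathbb E_i\bar P$. (WMH leave out a forecaster's own forecast, which only rescales $\bar P-\bar M$.) Let $\pi=1/2$, and give everyone a conditionally independent signal that is correct with probability $1/2+\eta$. The accuracy of SC tends to one as $N$ grows.

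Now let half of the crowd also read one shared report, conditionally independent of the signals and correct with probability 0.6. At $\eta=0$ we have $\bar P=0.5\pm0.05$ and $\bar M=0.5\pm0.025$, with the sign of the report. These quantities change by $O(\eta)$, uniformly in $N$ and in the signals. For small $\eta>0$, SC therefore always follows the report, and its accuracy is 0.6 for every even $N$.

### 2.2. Expertise and the wisdom of crowds

One might hope to repair Example 1 with better questions or better weights. The following theorem gives the price of any complete repair at finite order.

**THEOREM 1.** *Fix $N\ge2$ and a score that is bounded above. If an algorithm of finite order is expertise monotone, there are convex functions $\psi_1,\dots,\psi_N$ on $(0,1)$ such that, in every full-support environment,*
$$\Phi(\mu)=\sum_{i=1}^N\mathbb E_\mu\,\psi_i(P_i).$$

The right-hand side does not depend on how the signals are correlated. A crowd with independent evidence scores exactly the same as a crowd of equally skilled forecasters whose signals nearly always coincide.

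Let $V(p)=\sup_y\,[p\,v(1,y)+(1-p)v(0,y)]$, so that forecaster $i$ acting alone can score $\mathbb E V(P_i)$. An algorithm is *anonymous* if relabelling the forecasters does not change its output.

**COROLLARY 1.**

*(a) Under the assumptions of Theorem 1, an anonymous algorithm does no better than a randomly chosen forecaster in any full-support environment: $\Phi(\mu)\le\frac1N\sum_i\mathbb E V(P_i)$.*

*(b) A finite-order algorithm that is expertise monotone for accuracy is no more accurate than the best forecaster in any full-support environment: $\Phi(\mu)\le\max_i\mathbb E\max\{P_i,1-P_i\}$.*

*(c) Fix $k$, $\varepsilon>0$ and a full-support $\mu$. There is $\delta>0$ with the following property. Every order-$k$ algorithm whose accuracy at $\mu$ exceeds the best forecaster's by at least $\varepsilon$ loses at least $\delta$ in accuracy, in some environment, when one forecaster becomes more expert.*

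The intuition for Theorem 1 is as follows. Revealing a public coin toss makes everyone more expert, so monotonicity makes $\Phi$ convex. A supporting hyperplane of $\Phi$ can then be read as the payoff of a common-interest game in which each forecaster announces a signal and honesty is optimal. If the algorithm has order $k$, information that leaves order-$k$ beliefs unchanged is worthless in this game.

Suppose that forecaster $i$ gains from adapting her announcement to that of $j$. Because the payoff is common, a nearly indifferent type of $j$ would gain from knowing how $i$ adapts, and that knowledge lies one order higher. So the highest order in use is worthless. Repeating the argument removes every order above the first, and then removes all interaction between forecasters.

### 2.3. Linear algorithms that benefit from expertise

We now remove the bound on the order. Let
$$A=\frac1N\sum_i\mathbb E_i .$$
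As an average of orthogonal projections on $L^2(\mu)$, this operator is self-adjoint with eigenvalues in $[0,1]$. The average forecast is $Ao$, the average meta-prediction is $A^2o$, and so on. Every realization of the sequence $(A^no)_{n\ge1}$ is a finite linear combination of geometric sequences $(x^n)_{n\ge1}$ with $x\in(0,1]$.

DEFINITION 3. A **linear algorithm** is a linear functional on the span of these geometric sequences that maps each constant sequence to its value. Its output $F$ is its value at the realized sequence $(A^no)_{n\ge1}$.

Let $f(x)$ be the value of the functional at $(x^n)$, and put $f(0)=0$. Then $f(1)=1$ and $F=f(A)o$. Every function $f$ with these endpoint values arises in this way. The simple average has $f(x)=x$, and the minimal pivot $2\bar P-\bar M$ of Palley and Soll (2019) has $f(x)=2x-x^2$.

We evaluate these algorithms by the **linear score** $oF+(1-o)(1-F)$, which extends accuracy to outputs outside $[0,1]$. Since $\mathbb EF=\pi$, monotonicity for this score says that more expertise weakly raises $\mathbb E[F\mid o=1]$ and weakly lowers $\mathbb E[F\mid o=0]$. It is a crowd-level counterpart of the state-by-state comparison of expected contributions in WMH.

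DEFINITION 4. For $K\in(-1,\infty)$, the **self-referential SC algorithm** outputs
$$F_K=\bar P+K(\bar P-\bar M),\qquad\text{where } M_i=\mathbb E_iF_K .$$

The defining equation is $(I+KA)F_K=(1+K)Ao$. Its unique solution is $F_K=f_K(A)o$, where
$$f_K(x)=\frac{(1+K)x}{1+Kx}.$$
We also include the pointwise limits $f_{-1}=\mathbb I_{\{x=1\}}$ and $f_\infty=\mathbb I_{\{x>0\}}$. The output $F_{-1}$ is the expectation of $o$ given what is common knowledge, and $F_0$ is the simple average. The output $F_\infty$ is the best mean-square approximation to $o$ by a sum of functions of the individual signals.

**THEOREM 2.** *A linear algorithm is expertise monotone for the linear score at every crowd size $N\ge2$ if and only if there is a probability measure $\Lambda$ on $[-1,\infty]$ such that*
$$f=\int f_K\,d\Lambda(K).$$

The intuition is that expertise raises $A$ in the order of positive semidefinite operators. With correlated information, the old and new operators need not commute. It is then not enough for $f$ to be increasing. It must be increasing as a function of matrices, and such functions are mixtures of the $f_K$. The SC statistic $\bar P-\bar M$ thus emerges from the monotonicity requirement, with the final output as the target of the meta-prediction.

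The members with $K>0$ can be elicited in one round, and for large $K$ they do aggregate information.

**PROPOSITION 1.** *Let $0<K\le\infty$.*

*(a) Suppose $K$ is finite. Let each forecaster submit real numbers $(x_i,y_i)$, let $F=\bar x+K(\bar x-\bar y)$, and pay her $-(x_i-o)^2-(y_i-F)^2$. In the unique pure-strategy Bayes–Nash equilibrium, $x_i=P_i$ and $F=F_K$.*

*(b) In every environment, $\mathbb E(o-F_K)^2\le\min_i\mathbb E(o-P_i)^2+N/(4K)$.*

*(c) Suppose $\mu$ can be garbled into a conditionally independent environment whose forecasts $R_i$ satisfy $\frac1N\sum_i\operatorname{Var}(R_i)=\beta\pi(1-\pi)>0$. Then answering true exactly when $F_K>1/2$ has error probability at most*
$$4\,\mathbb E(o-F_K)^2\le\frac1\beta\Big(\frac1N+\frac1K\Big).$$

Part (c) holds whatever additional correlated information the forecasters have. With $K=N$, the error tends to zero in both environments of Example 1. Theorem 2 concerns the expected output, and we do not claim that the accuracy of the rounded output is monotone.

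### 2.4. The role of the assumptions

Finite order, correlation and full support are each needed for Corollary 1(b).

**PROPOSITION 2.**

*(a) Some algorithm that uses beliefs of all orders is expertise monotone for accuracy and has error at most $1/(N\beta)$ in the environments of Proposition 1(c).*

*(b) Some order-1 algorithm is monotone for accuracy among conditionally independent full-support environments. Its accuracy tends to one when $\pi=1/2$ and the signals are conditionally i.i.d. and informative.*

*(c) Some order-1 algorithm is expertise monotone for accuracy and beats the best forecaster in an environment with conclusive signals.*

Definition 2 includes environments in which different signals lead to the same forecast. This also matters: if forecasts always identified signals, one could compute the full posterior by conditioning one forecaster's order-2 belief on the others' forecasts. However, when $\Phi$ is continuous in $\mu$, a failure of monotonicity persists on an open set of environments and so does not depend on such ties.

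## 3. Conclusion

For algorithms that use finitely many orders of belief, a guarantee that expertise never reduces accuracy rules out beating the best forecaster in any full-support environment. Among linear rules of unbounded order, the corresponding guarantee on expected output singles out the mixtures of self-referential SC algorithms.

Two questions remain open. Corollary 1(c) gives no rate, and it would be useful to know how quickly the unavoidable loss shrinks as the order grows. Our forecasters are also fully Bayesian, so whether people can predict an algorithm's own output well enough to realize Proposition 1 is a question for experiments.

## Appendix: Proofs

We first prove five lemmas and then the results in the text.

### Lemmas (1)–(5)

Throughout this part, the algorithm has order $k$ and is expertise monotone for a score that is bounded above. Subtracting a constant, we take $v\le0$, so that $\Phi\le0$. We write $\langle u,\nu\rangle$ for the sum of a function $u$ against a signed measure $\nu$. We set $b^{-1}:=b^0$.

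**LEMMA 1.** *Let $r\ge1$. Tag each signal $t_i$ of an environment $\nu$ with an order-$r$ belief $c_i(t_i)$ taken from some environment, and let $c_i^l$ denote its truncation to order $l$. Suppose that, for every $t_i$, the law of $(o,c_{-i}^{r-1})$ given $t_i$ is the last law recorded in $c_i(t_i)$. Then the tags are the order-$r$ beliefs in $\nu$.*

*Proof.* For $l\le r$, the last law recorded in $c_i^l$ is the image, under truncation, of the last law recorded in $c_i$. It is therefore the law of $(o,c^{l-1}_{-i})$ given $t_i$. Induction on $l$ gives $b^l=c^l$. ∎

We use one consequence repeatedly. If each garbled signal can arise only from signals that share one order-$r$ belief, then it has that belief in $\mu Z$. This is because the law to be checked is a mixture of identical laws.

Let $\mu^{[r]}$ be the garbling of $\mu$ that replaces each signal by its order-$r$ belief. Consider the property
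$$\Phi(\mu)=\Phi(\mu^{[r]})\quad\text{for every full-support }\mu. \tag{$R_r$}$$
By the consequence just noted, $(R_k)$ holds.

**LEMMA 2.** *On the simplex of all distributions with given signal sets, $\Phi$ is convex. At each full-support $\mu$ it is continuous, and there is a function $u(o,s)\le0$ such that*
$$\langle u,\mu\rangle=\Phi(\mu),\qquad \langle u,\nu\rangle\le\Phi(\nu)\ \text{ for all }\nu\text{ in the simplex}. \tag{1}$$

We say that such a $u$ *supports* $\Phi$ at $\mu$.

*Proof.* Form the *public mixture* of $\mu$ and $\nu$: a coin selects $\mu$ with probability $\lambda$ and $\nu$ otherwise, and everyone sees the coin along with her signal. Beliefs are those of the selected environment, so the expected score is $\lambda\Phi(\mu)+(1-\lambda)\Phi(\nu)$. Erasing the coin is a garbling that produces $\lambda\mu+(1-\lambda)\nu$. This proves convexity.

A finite convex function is continuous, and has a supporting affine function, at every relative interior point of its domain. This gives (1). Applying (1) to point masses gives $u\le0$. ∎

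For $a\in S_j$, let $u_a$ be the function of $(o,s_{-j})$ obtained by fixing $s_j=a$.

**LEMMA 3.** *Assume $(R_r)$ with $r\ge1$, and let $u$ support $\Phi$ at a full-support $\mu$. Let $a\in S_j$. Let $\gamma$ be a strictly positive law of $(o,s_{-j})$ that gives $(o,b_{-j}^{r-1})$ the same distribution as $\mu(\cdot\mid a)$ does. Then*
$$\langle u_a-u_{a'},\gamma\rangle\ge0\quad\text{for all }a'\in S_j .$$

*Proof.* Split $a$ into two signals $a^+$ and $a^-$, carrying the measures $\delta\gamma$ and $\mu(\cdot,a)-\delta\gamma$ on $(o,s_{-j})$. For small $\delta>0$, the resulting environment $\tilde\mu$ has full support. Tag both new signals with $b_j^r(a)$, and every other signal with its old belief. Lemma 1 applies, so $\tilde\mu^{[r]}=\mu^{[r]}$ and hence $\Phi(\tilde\mu)=\Phi(\mu)$.

Garble $\tilde\mu$ by sending $a^+$ to $a'$ and $a^-$ to $a$, and call the result $\nu$. Then
$$\Phi(\mu)-\delta\langle u_a-u_{a'},\gamma\rangle=\langle u,\nu\rangle\le\Phi(\nu)\le\Phi(\tilde\mu)=\Phi(\mu).\qquad∎$$

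**LEMMA 4.** *Assume $(R_r)$ with $r\ge1$. At every full-support $\mu$ there is a supporting $u$ with the following property. For every $j$ and all $a,a'\in S_j$ with $b_j^{r-2}(a)=b_j^{r-2}(a')$, the function $u_a-u_{a'}$ depends only on $(o,b^{r-1}_{-j})$.*

*Proof.* Let $\kappa=\min\mu(o,s)>0$ and let $m\ge2N$.

*Step 1: adding intermediate signals.* For every $j$ and every pair of distinct $a,a'\in S_j$ with the same order-$(r-2)$ belief, create new signals $t_1,\dots,t_{m-1}$ for that pair. Define a garbling by
$$Z_j(a,t_l)=\frac{\eta\,(1-l/m)}{\mu(a)},\qquad Z_j(a',t_l)=\frac{\eta\, l/m}{\mu(a')},$$
leaving each signal unchanged with the remaining probability. Choose $\eta>0$ so small that this remaining probability is at least $1-1/m$.

The environment $\mu_m=\mu Z$ has full support. Since $(1-1/m)^N\ge1/2$, it gives probability at least $\kappa/2$ to each original profile $(o,s)$. The garbling preserves order-$(r-2)$ beliefs. An original signal arises only from itself, so it also keeps its order-$(r-1)$ belief.

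Sending each new signal to a fixed original signal garbles $\mu_m$ into an environment $\mu_m'$ on the original signal sets, and $\mu_m'\to\mu$. We have $\Phi(\mu_m')\le\Phi(\mu_m)\le\Phi(\mu)$, so Lemma 2 gives $\Phi(\mu_m)\to\Phi(\mu)$. Let $u^m\le0$ support $\Phi$ at $\mu_m$. Then, for a constant $C$ independent of $m$,
$$\langle|u^m|,\mu_m\rangle=|\Phi(\mu_m)|\le C. \tag{2}$$

*Step 2: a telescoping bound.* Fix one of the pairs, and put $t_0=a$ and $t_m=a'$. Let $\alpha_l$ be the law in $\mu_m$ of the outcome and the others' signals, given $t_l$. By construction,
$$\alpha_l=(1-l/m)\,\alpha_0+(l/m)\,\alpha_m .$$
Each $\alpha_l$ is at least $\kappa/2$ at every original profile. Also $\kappa\alpha_0\le\alpha_m$ and $\kappa\alpha_m\le\alpha_0$, because these inequalities hold for $\mu(\cdot\mid a)$ and $\mu(\cdot\mid a')$ and survive the garbling of the other signals.

Take two original profiles $(o,s_{-j})$ with the same value of $(o,b_{-j}^{r-1})$, and let $d$ be the difference of their point masses. Put $D_l=u^m_{t_l}-u^m_{t_{l+1}}$. Apply Lemma 3 in $\mu_m$, first at $t_l$ with $\gamma=\alpha_l\pm\frac\kappa4d$, and then at $t_{l+1}$ with $\gamma=\alpha_{l+1}$. This gives
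$$\tfrac\kappa4|\langle D_l,d\rangle|\le\langle D_l,\alpha_l\rangle,\qquad \langle D_l,\alpha_{l+1}\rangle\le0 .$$
Hence $\frac\kappa4|\langle D_l,d\rangle|\le\frac1m\langle D_l,\alpha_0-\alpha_m\rangle$. Summing over $l=0,\dots,m-1$,
$$\tfrac\kappa4\big|\langle u_a^m-u_{a'}^m,d\rangle\big|\le\tfrac1m\langle u^m_a-u^m_{a'},\alpha_0-\alpha_m\rangle. \tag{3}$$
Since $u^m\le0$, the inner product on the right is at most
$$\langle|u_a^m|,\alpha_m\rangle+\langle|u_{a'}^m|,\alpha_0\rangle\le\frac1\kappa\Big(\langle|u_a^m|,\alpha_0\rangle+\langle|u_{a'}^m|,\alpha_m\rangle\Big)\le\frac{2C}{\kappa^2}.$$
The last step uses (2) and $\mu_m(a),\mu_m(a')\ge\kappa/2$. Thus the left side of (3) tends to zero.

*Step 3: the limit.* By (2), $u^m$ is bounded on the original profiles, so along a subsequence it converges there to some $u$. Every $\nu$ on the original signal sets satisfies $\langle u^m,\nu\rangle\le\Phi(\nu)$, and therefore $\langle u,\nu\rangle\le\Phi(\nu)$.

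In $\Phi(\mu_m)=\langle u^m,\mu_m\rangle$, the terms that involve a new signal are nonpositive. Dropping them and taking limits gives $\Phi(\mu)\le\langle u,\mu\rangle$. So $u$ supports $\Phi$ at $\mu$. By Step 2, $\langle u_a-u_{a'},d\rangle=0$ for all the pairs and all the $d$ considered. ∎

**LEMMA 5.** *For $r\ge2$, $(R_r)$ implies $(R_{r-1})$.*

*Proof.* Let $\mu$ have full support, and take $u$ from Lemma 4. Let $a,a'\in S_i$ have the same order-$(r-1)$ belief, and put $D=u_a-u_{a'}$.

Suppose $j\ne i$ and $c,c'\in S_j$ have the same order-$(r-2)$ belief. By Lemma 4, $u_c-u_{c'}$ does not change when $a$ is replaced by $a'$. Equivalently, $D$ does not change when $c$ is replaced by $c'$. Changing one coordinate at a time, we find that $D$ depends only on $(o,b_{-i}^{r-2})$.

The signals $a$ and $a'$ give this variable the same law, so $\mathbb E[D\mid a]=\mathbb E[D\mid a']$. By Lemma 3 the first expectation is nonnegative and the second is nonpositive. Both are therefore zero.

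Let $\sigma_i$ send each signal to a fixed representative of the signals with the same order-$(r-1)$ belief. Expand $u(o,s)-u(o,\sigma(s))$ by replacing one coordinate at a time. The $i$th term is a difference $D$ as above, with $a=s_i$ and $a'=\sigma_i(s_i)$. The earlier replacements do not affect it, because they preserve order-$(r-2)$ beliefs. Each term thus has expectation zero.

The garbled environment $\mu\sigma$ is a relabelling of $\mu^{[r-1]}$. Consequently,
$$\Phi(\mu)=\langle u,\mu\rangle=\langle u,\mu\sigma\rangle\le\Phi(\mu^{[r-1]})\le\Phi(\mu).\qquad∎$$

### Theorems (1)–(2) and Corollary 1

**Proof of Theorem 1.**

*Step 1: only the separate laws of the forecasts matter.* By Lemma 5, $(R_1)$ holds. Lemma 4 with $r=1$ then gives, at each full-support $\mu$, a supporting $u$ for which every difference $u_a-u_{a'}$ depends only on $o$. Such a function has the form $u(o,s)=\sum_ig_i(o,s_i)$. By (1),
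$$\Phi(\mu)\le\Phi(\nu)\quad\text{whenever $\nu$ gives each pair $(o,s_i)$ the same law as $\mu$}. \tag{4}$$
If $\nu$ also has full support, equality holds by symmetry.

The law $\rho_i$ of $P_i$ determines the law of $(o,P_i)$. Hence $(R_1)$ and (4) show that, on full-support environments, $\Phi(\mu)=\Gamma(\rho)$ for some function $\Gamma$ of $\rho=(\rho_1,\dots,\rho_N)$. The domain of $\Gamma$ is the convex set of tuples of finitely supported laws on $(0,1)$ with a common mean. Each such tuple arises from a conditionally independent full-support environment whose signals are the forecasts.

*Step 2: $\Gamma$ is affine between tuples with the same supports.* Suppose that full-support environments $\mu$ and $\mu'$ have the same signal sets, and that each signal has the same order-$r$ belief in both, where $r\ge1$. We refine both so that this holds at order $r+1$, without changing any order-$r$ belief.

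For a signal $s_i$, let $\alpha=\mu(\cdot\mid s_i)$ and $\alpha'=\mu'(\cdot\mid s_i)$. For small $\tau>0$, the laws
$$\gamma^+=\alpha+\tau(\alpha-\alpha'),\qquad\gamma^-=\alpha'+\tau(\alpha'-\alpha)$$
are strictly positive. With $q=(1+\tau)/(1+2\tau)$, we have
$$\alpha=q\gamma^++(1-q)\gamma^-,\qquad\alpha'=(1-q)\gamma^++q\gamma^- .$$
Attach a sign to each forecaster's signal, independently given $(o,s)$. The probability of $+$ is $q\gamma^+/\alpha$ under $\mu$ and $(1-q)\gamma^+/\alpha'$ under $\mu'$, each evaluated at $(o,s_{-i})$.

Both refined environments have full support. In both, the law of $(o,s_{-i})$ given $(s_i,\pm)$ is $\gamma^\pm$. These laws give $(o,b_{-i}^{r-1})$ the same distribution as $\alpha$ and $\alpha'$ do, so order-$r$ beliefs are unchanged by Lemma 1. The order-$(r+1)$ beliefs are then computed from $\gamma^\pm$, and they agree in the two environments.

Now let $\rho_i$ and $\rho_i'$ have the same support for every $i$. Start from the two environments whose signals are the forecasts, and refine $k-1$ times. We obtain $\hat\mu$ and $\hat\mu'$, with forecast laws $\rho$ and $\rho'$, in which each signal has the same order-$k$ belief. By Lemma 1, it has that belief in every convex combination of $\hat\mu$ and $\hat\mu'$ as well. Along this segment the output is a fixed function of the signals, so $\Phi$ is affine. The forecast laws mix linearly, so $\Gamma$ is affine between $\rho$ and $\rho'$.

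*Step 3: $\Gamma$ is affine.* Take any $\rho$ and $\rho'$, with conditionally independent environments $\mu$ and $\mu'$. Put $\varphi(\lambda)=\Gamma(\lambda\rho+(1-\lambda)\rho')$. By Step 2, $\varphi$ is affine on $(0,1)$.

For $0<\lambda<1$, let $\nu_\lambda$ be the conditionally independent environment that gives each $(o,s_i)$ the same law as the public mixture of $\mu$ and $\mu'$. It has full support, and $\Phi(\nu_\lambda)=\varphi(\lambda)$. By (4),
$$\varphi(\lambda)\le\lambda\varphi(1)+(1-\lambda)\varphi(0).$$
Sending every signal of $\mu'$ to a fixed signal of $\mu$ garbles $\nu_\lambda$ into an environment that tends to $\mu$ as $\lambda\to1$. Monotonicity and Lemma 2 give $\liminf_{\lambda\to1}\varphi(\lambda)\ge\varphi(1)$. So $\varphi$ is continuous at 1, and likewise at 0. It is therefore affine on $[0,1]$.

*Step 4: the representation.* Consider the vector space of $N$-tuples of finitely supported signed measures on $(0,1)$. The domain of $\Gamma$ lies in the hyperplane where the first measure has mass one, so $\Gamma$ extends to a linear functional on this space. Let $\psi_i(p)$ be its value at the tuple with a unit mass at $p$ in position $i$ and zero elsewhere. This gives the stated formula.

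Finally, let $p=\lambda p'+(1-\lambda)p''$. Consider the environment in which only $i$ has a signal, with posteriors $p'$ and $p''$ occurring with probabilities $\lambda$ and $1-\lambda$. Erasing her signal shows that $\lambda\psi_i(p')+(1-\lambda)\psi_i(p'')\ge\psi_i(p)$. ∎

**Proof of Corollary 1.** Put $\Psi=\sum_i\psi_i$. When the prior is $p$ and nobody has any information, the output is constant. Hence $\Psi(p)\le V(p)$.

(a) Averaging the formula of Theorem 1 over all relabellings gives $\Phi(\mu)=\frac1N\sum_i\mathbb E\Psi(P_i)$, and the claim follows.

(b) The function $H(t)=\max_i\mathbb E(P_i-t)^+$ is convex and piecewise linear. It equals $\pi-t$ below the smallest possible forecast and zero above the largest. So $H(t)=\mathbb E(P^*-t)^+$ for a finitely supported $P^*$ in $(0,1)$ with mean $\pi$.

On a finite set, a convex function is an affine function plus a nonnegative combination of functions $(p-t)^+$. Therefore $\mathbb E\psi_i(P_i)\le\mathbb E\psi_i(P^*)$. For accuracy, $V(p)=1-p+2(p-\frac12)^+$, and so
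$$\Phi(\mu)\le\mathbb E\Psi(P^*)\le\mathbb EV(P^*)=1-\pi+2H(\tfrac12)=\max_i\mathbb EV(P_i).$$

(c) The order-$k$ algorithms form a product of copies of $[0,1]$, one for each belief profile, and this product is compact. Accuracy in a given environment is continuous on it, since it is affine in finitely many coordinates. The algorithms with advantage at least $\varepsilon$ at $\mu$ thus form a compact set.

Every garbling is a composition of one-forecaster garblings. By (b), this compact set is covered by the open sets $\{\Phi(\nu Z)-\Phi(\nu)>\delta\}$, where $\nu$ is an environment, $Z$ garbles one forecaster, and $\delta>0$. Take a finite subcover and its smallest $\delta$. ∎

**Proof of Theorem 2.** From here on, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$. The expected linear score is $1-2\pi+2\langle o,f(A)o\rangle$, so the question is when $\langle o,f(A)o\rangle$ is monotone.

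*Sufficiency.* Work on the joint space of $(o,s,t)$, where $t$ is the garbled profile. Let $A$ be the average expectation given the signals $(s_i,t_i)$, and let $A'$ be the average expectation given the $t_i$. Given $s_i$, the signal $t_i$ is independent of $(o,s)$. So on functions of $(o,s)$, $A$ is the operator of $\mu$. On functions of $(o,t)$, $A'$ is the operator of $\mu Z$. Projections onto nested subspaces are ordered, so $A'\le A$.

For $K\in(-1,\infty)$ with $K\ne0$,
$$f_K(A)=\frac{1+K}{K}\Big(I-(I+KA)^{-1}\Big).$$
Inversion reverses the order of positive definite operators, so $f_K(A')\le f_K(A)$ for either sign of $K$. The case $K=0$ is immediate, and $K=-1$ and $K=\infty$ follow by taking limits. Integrating against $\Lambda$ proves sufficiency.

*Necessity.* Call a function *matrix monotone* on an interval if $B\le B'$ implies $h(B)\le h(B')$ for real symmetric matrices of every size with eigenvalues in that interval. We use the following result (Löwner 1934; see Simon 2019), which requires no continuity assumption.

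**Löwner's Theorem.** *A nonnegative matrix monotone function on $(0,\infty)$ has the form*
$$h(y)=a+by+\int_{(0,\infty)}\frac{y}{y+t}\,d\tau(t),$$
*where $a,b\ge0$ and $\tau$ is a nonnegative measure with $\int(1+t)^{-1}d\tau<\infty$. In particular, it is continuous.*

*Step 1: a family of environments.* Let $\omega$ be uniform on $\{-1,1\}^d$, and let $\Pr(o=1\mid\omega)=\frac12+c^\top\omega$, where $\|c\|_1\le\frac12$. Given $\omega$, the outcome and all signals are independent. Each forecaster sees coordinate $l$ with probability $x_l$, independently across $l$. If she sees no coordinate, she sees a sign $\xi$ with $\mathbb E[\xi\mid\omega]=z^\top\omega$, where $\|z\|_1\le1$.

Put $B=\operatorname{diag}(x_1,\dots,x_d)$ and $m_i=\mathbb E_i\omega$. When no coordinate is seen, which has probability $\det(I-B)$, we have $m_i=\xi z$. Otherwise $m_i$ equals $\omega$ on the coordinates seen and zero on the rest. Hence
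$$\mathbb E[m_i\mid\omega]=G\omega,\qquad G=B+\det(I-B)\,zz^\top .$$
Note that $G=\mathbb E[m_im_i^\top]$, so $0\le G\le I$.

For $w\in\mathbb R^d$, let $X_w=\frac1N\sum_iw^\top m_i$, and put $G_N=\frac1NI+\frac{N-1}NG$. Since $\mathbb E_jm_i=Gm_j$ for $i\ne j$,
$$A(o-\tfrac12)=X_c,\qquad AX_w=X_{G_Nw},\qquad\langle o-\tfrac12,X_w\rangle=c^\top Gw .$$
Choose a polynomial $g$ with $xg(x)=f(x)$ at all eigenvalues of $A$ and of $G_N$. Then $f(A)(o-\frac12)=X_{g(G_N)c}$. Since $f(A)$ fixes constants,
$$\langle o,f(A)o\rangle=\tfrac14+c^\top f^{(N)}(G)\,c,\qquad f^{(N)}(x):=\frac{x\,f(y)}{y}\ \text{ with }\ y=\frac{1+(N-1)x}{N}. \tag{5}$$

*Step 2: $f^{(N)}$ is matrix monotone.* With $d=1$ and $z=0$, lowering $x_1$ is a garbling. So (5) gives $0=f^{(N)}(0)\le f^{(N)}(x)\le f^{(N)}(1)=1$.

For general $d$, replacing $\xi$ by a fair coin is a garbling that sets $z=0$. Since (5) holds for all small $c$, monotonicity gives
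$$f^{(N)}(B+ww^\top)\ge f^{(N)}(B)\quad\text{whenever }0<B<I\text{ and }d\|w\|_2^2\le\det(I-B). \tag{6}$$
We derived (6) for diagonal $B$. It is invariant under orthogonal changes of basis, so it holds for all symmetric $B$.

Let $0<B\le B'<I$. Write $B'-B$ as a finite sum of matrices $ww^\top$, each with $d\|w\|_2^2\le\det(I-B')$, and add them to $B$ one at a time. Every intermediate matrix $\tilde B$ satisfies $\det(I-\tilde B)\ge\det(I-B')$, so (6) applies at each step. Thus $f^{(N)}$ is matrix monotone on $(0,1)$.

*Step 3: the representation.* The map $y\mapsto y/(1+y)$ is matrix monotone. Löwner's theorem therefore applies to $f^{(N)}(y/(1+y))$ and shows that $f^{(N)}$ is continuous on $(0,1)$. By (5), $f$ is continuous on $(1/N,1)$ for every $N$. It follows that $f^{(N)}\to f$ pointwise on $(0,1)$, so $f$ is matrix monotone there and takes values in $[0,1]$.

Apply Löwner's theorem to $h(y)=f(y/(1+y))$. Since $h\le1$, we have $b=0$ and $a+\tau((0,\infty))\le1$. For $0<x<1$,
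$$f(x)=a+\int\frac{x}{x+t(1-x)}\,d\tau(t)=a+\int f_{1/t-1}(x)\,d\tau(t).$$
Let $\Lambda$ be the image of $\tau$ under $t\mapsto1/t-1$, with mass $a$ added at $\infty$ and the remaining mass placed at $-1$. Then $f=\int f_K\,d\Lambda$ on $(0,1)$, and both sides also agree at 0 and 1. ∎

### Propositions (1)–(2)

**Proof of Proposition 1.** (a) A forecaster's own report shifts $y_i-F$ by a constant known to her, so it does not affect the conditional variance of $y_i-F$. The coefficient of $y_i$ is $1+K/N\ne0$, so for any $x_i$ she can make the conditional mean zero. Her unique best response thus has $x_i=P_i$ and $y_i=\mathbb E_iF$. These conditions are the equation in Definition 4, which has a unique solution.

For (b) and (c) we use a standard bound for penalized additive regression (cf. Buja et al. 1989). Let $K$ be finite, and put $Y=o-\pi$, $W=(I+KA)^{-1}Y$ and
$$L=\langle Y,W\rangle=\|W\|^2+\frac KN\sum_i\|\mathbb E_iW\|^2 .$$
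Since $(1-f_K(x))^2\le(1+Kx)^{-1}$, we have $\mathbb E(o-F_K)^2\le L$. If each $h_i$ is a function of forecaster $i$'s signal, then $L=\langle Y-\bar h,W\rangle+\frac1N\sum_i\langle h_i,\mathbb E_iW\rangle$. The Cauchy–Schwarz inequality gives
$$\mathbb E(o-F_K)^2\le L\le\|Y-\bar h\|^2+\frac1{KN}\sum_i\|h_i\|^2 . \tag{7}$$
The case $K=\infty$ follows by taking limits.

(b) In (7), take $h_i=N(P_i-\pi)$ for one forecaster and zero for the rest.

(c) Letting each forecaster also see her garbled signal does not change $F_K$, so we may take $h_i=(R_i-\pi)/\beta$. Since $\operatorname{Cov}(R_i,o)=\operatorname{Var}(R_i)$ and $o$ is binary, $\mathbb E[\bar h\mid o]=Y$. Conditional independence then gives $\|Y-\bar h\|^2\le N^{-2}\sum_i\|h_i\|^2$. Also $\sum_i\|h_i\|^2=N\pi(1-\pi)/\beta\le N/(4\beta)$. Substituting in (7) proves the bound, because a wrong answer requires $|o-F_K|\ge\frac12$. ∎

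**Proof of Proposition 2.** (a) Let $F=F_\infty$. The limit of $A^n$ is the conditional expectation given $\mathcal C$, the finest partition whose cells every forecaster can identify. Put
$$L=\mathbb E[(o-F)^2\mid\mathcal C],\qquad e=\Pr\big(\mathbb I_{\{F>1/2\}}\ne o\mid\mathcal C\big)\le4L .$$
A forecaster's beliefs of all orders determine her joint law of the outcome and the others' beliefs of all orders. Since $F=\lim_n(I-(I-A)^n)o$, the quantities $F$, $L$ and $e$ are functions of the profile of such beliefs.

If $4L\ge\frac12$, answer with a fair coin. Otherwise, answer $\mathbb I_{\{F>1/2\}}$ but reverse the answer with probability $(4L-e)/(1-2e)$. The error probability is exactly $\mathbb E\min\{4L,\frac12\}$. This is at most $4\,\mathbb E(o-F)^2$, so Proposition 1(c) gives the stated bound.

For monotonicity, let each forecaster in $\mu$ also see her garbled signal, which changes none of these quantities. Use primes for the garbled environment. Then $\mathcal C'$ is coarser than $\mathcal C$. Replacing $F$ by $F'$ on one cell of $\mathcal C'$ yields another sum of functions of individual signals, so it cannot reduce the mean square error. Hence $\mathbb E[L\mid\mathcal C']\le L'$. The function $\min\{4x,\frac12\}$ is increasing and concave, and Jensen's inequality completes the proof.

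(b) Answer true with probability $\prod_iP_i/\big(\prod_iP_i+\prod_i(1-P_i)\big)$. Let $c$ be the product of the odds reported by everyone except $i$. Under conditional independence, accuracy is $\mathbb E\phi(P_i)$, where
$$\phi(p)=\mathbb E\Big[\frac{cp^2}{cp+1-p}\,\Big|\,o=1\Big]+\mathbb E\Big[\frac{(1-p)^2}{cp+1-p}\,\Big|\,o=0\Big].$$
The square of an affine function divided by a positive affine function is convex. So $\phi$ is convex, and garbling $i$ cannot raise accuracy. When $\pi=\frac12$, the rule answers true with the full posterior probability, which converges to $o$ for informative i.i.d. signals.

(c) Answer true exactly when some $P_i=1$. If a garbled signal proves that $o=1$, so does the original, and the rule is therefore monotone. Let $\pi=\frac12$, and in the true state let each forecaster independently receive a proof with probability $\frac12$. Each forecaster has accuracy $\frac34$, while the algorithm has accuracy $1-2^{-N-1}>\frac34$. ∎
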